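# Optimal finite representations of multivariate conditional value-at-risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noyan and Rudolf showed that a multivariate conditional value-at-risk (CVaR) constraint can be checked at finitely many scalarization vectors, which do not depend on the confidence level. Their theorem needs a benchmark with finitely many realizations. For $d$ criteria, $m$ realizations and weights in the unit simplex it uses $O(m^d)$ vectors. We prove that, if a tolerance $\iota/\alpha$ is allowed at level $\alpha$, then $O(\iota^{-d(d-1)/(2d-1)})$ vectors suffice for every benchmark bounded by one, discrete or not. For fixed $d$, the smaller of the two bounds is the exact worst-case order for all $m$ and $\iota$. We also determine the exact order when the same vectors must serve all mixed CVaR measures, or all law invariant coherent risk measures, with tolerance proportional to their Lipschitz constants. Finally, we show that without a tolerance the order $m^d$ cannot be reduced in the worst case by any linear programming formulation.

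**Keywords:** conditional value-at-risk; multiple criteria; scalarization; coherent risk measures; convex approximation; extended formulations

## 1. Introduction

A decision with several random performance measures is often judged against a benchmark. In the scalarization approach (Dentcheva and Ruszczyński, 2009; Homem-de-Mello and Mehrotra, 2009) one fixes a set $C\subset\mathbb R^d$ of weights and compares every weighted sum of the outcome $\mathbf X$ with that of the benchmark $\mathbf Y$. Noyan and Rudolf (2013) base this comparison on CVaR:

$$\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf X)\ge \mathrm{CVaR}_\alpha(\mathbf c^T\mathbf Y)\qquad\text{for all }\mathbf c\in C. \tag{1}$$

Their main result, Theorem 3.2, concerns finite probability spaces and a polytope $C$. (We use the numbering of their 2012 preprint.) It replaces $C$ in (1) by a finite set that depends neither on $\mathbf X$ nor on $\alpha$. If $C$ is the unit simplex $\Delta$ and $\mathbf Y$ has $m$ realizations, this set has $O(m^d)$ elements. Their Theorem 5.2 gives a larger set that serves all mixtures of CVaR measures.

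Later studies improved the cut generation problem (Küçükyavuz and Noyan, 2016; Liu et al., 2017), and treated two-stage models (Noyan et al., 2017) and nonlinear scalarizations (Noyan and Rudolf, 2018). For a single risk measure, the relevant weights are related to the facets of a trimmed region of the benchmark (Mosler and Bazovkin, 2014). With equally likely realizations and one fixed level, counting them is essentially the $k$-set problem, for which arXiv:2612.38618 gives $O(m^{d-1/d})$ when $d\ge4$. All these representations grow with $m$.

General distributions have been handled by sampling (Hu et al., 2012) and by methods that stop at a prescribed tolerance (Dentcheva and Wolfhagen, 2015). For a bounded benchmark and tolerance $\iota$, a grid in $\Delta$ uses $O(\iota^{-(d-1)})$ weights. The approximation theorems of Dudley (1974) and Bronshtein and Ivanov (1975) give $O(\iota^{-(d-1)/2})$ weights for one risk measure. Applied to the lift zonoid of Koshevoy and Mosler (1998), they give $O(\iota^{-d/2})$ weights for all confidence levels together. To our knowledge no better exponent was available for the latter task.

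We determine the worst-case size of these representations. For $C=\Delta$ and benchmarks bounded by one, the answer is as follows, up to factors depending only on $d\ge 2$.

| Risk measures served by one set of weights | Number of weights |
|---|---|
| CVaR at all levels | $\min\{m^d,\ \iota^{-d(d-1)/(2d-1)}\}$ |
| All mixed CVaR measures | $\min\{m^{2(d-1)},\ \iota^{-2(d-1)/3}\}$ |
| All law invariant coherent measures, for $m>d$ | $\iota^{-(d-1)}$ |

The tolerance for each measure is $\iota$ times its Lipschitz constant. For $\mathrm{CVaR}_\alpha$ this is $\iota/\alpha$, the relaxation used by Noyan and Rudolf. Our contributions are the following.

- We extend the finite representation theorem, with a tolerance, to arbitrary bounded benchmarks. The size is independent of $m$, and its exponent is smaller than $d/2$ by more than $1/4$. For two criteria it drops from $1$ to $2/3$. Under a first moment bound on the outcomes, $C$ need not be polyhedral.
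- We prove the corresponding results for mixed CVaR and coherent measures, and matching lower bounds for all three classes.
- We show that an exact linear formulation of (1) can require $\Omega(m^d)$ inequalities, even with auxiliary variables.

Section 2 introduces test sets and reduces their study to affine functions. Section 3 treats CVaR, Section 4 linear formulations, and Section 5 wider classes of risk measures. Section 6 concludes.

## 2. Basic concepts and preliminary results

Larger outcomes are preferred, and all random variables are integrable. We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$, and $|\cdot|$ is the Euclidean norm.

### 2.1 Risk measures and test sets

We use the standard representations (Rockafellar and Uryasev, 2002; Noyan and Rudolf, 2013)

$$\alpha\,\mathrm{CVaR}_\alpha(V)=\int_0^\alpha \mathrm{VaR}_\gamma(V)\,d\gamma=\max_\eta\{\alpha\eta-\mathbb E[\eta-V]_+\}=\min_{Q\in\mathcal Q_\alpha}\mathbb E(QV), \tag{2}$$

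where $\mathcal Q_\alpha=\{Q:0\le Q\le1,\ \mathbb EQ=\alpha\}$. The maximizers $\eta$ are the $\alpha$-quantiles, defined by $\mathbb P(V<\eta)\le\alpha\le\mathbb P(V\le\eta)$. Given such an $\eta$, an element of $\mathcal Q_\alpha$ is a minimizer exactly when it equals $1$ on $\{V<\eta\}$ and $0$ on $\{V>\eta\}$.

A functional $\rho$ is *coherent* if it is monotone, superadditive, positively homogeneous and translation invariant. Law invariant functionals are defined on an atomless space and applied on other spaces through distributions. Let $\|\rho\|\ge1$ be the least constant such that $|\rho(V)-\rho(W)|\le\|\rho\|\,\mathbb E|V-W|$. We consider three nested classes.

- $\mathcal R_{\rm CVaR}$ consists of the measures $\mathrm{CVaR}_\alpha$, $\alpha\in(0,1]$. Here $\|\rho\|=1/\alpha$.
- $\mathcal R_{\rm mix}$ consists of the mixtures $\int\mathrm{CVaR}_\alpha\,\mu(d\alpha)$, where $\mu$ is a probability measure on $(0,1]$ and $\|\rho\|=\int\alpha^{-1}\mu(d\alpha)$ is finite.
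- $\mathcal R_{\rm coh}$ consists of all law invariant coherent measures with finite $\|\rho\|$.

**Definition 2.1** *Let $\iota\ge0$. A set $T\subset C$ is an $\iota$-test set for $\mathbf Y$ and a class $\mathcal R$ if, for every $\rho\in\mathcal R$ and every random vector $\mathbf X$,*

$$\rho(\mathbf c^T\mathbf X)\ge\rho(\mathbf c^T\mathbf Y)\ \ \forall\,\mathbf c\in T\quad\Longrightarrow\quad\rho(\mathbf c^T\mathbf X)\ge\rho(\mathbf c^T\mathbf Y)-\iota\|\rho\|\ \ \forall\,\mathbf c\in C. \tag{3}$$

Throughout, $C$ is compact and convex, of dimension $k\ge1$. Thus $k=d-1$ when $C=\Delta$. We call $\mathbf Y$ *normalized* if $|\mathbf c^T\mathbf Y|\le1$ almost surely for all $\mathbf c\in C$. For a bounded benchmark this is a choice of units.

### 2.2 Reduction to affine functions

Put $g_\rho(\mathbf c)=\rho(\mathbf c^T\mathbf Y)/\|\rho\|$. We call a finite set $T\subset C$ *$(\iota,M)$-adequate* for $\mathcal R$ if

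$$\min_T\,(f-g_\rho)\le\min_C\,(f-g_\rho)+\iota$$

for all $\rho\in\mathcal R$ and all affine $f$ with $|f|\le M$ on $C$.

**Lemma 2.1**

*(i) If $T$ is $(\iota,M)$-adequate, then (3) holds whenever $\mathbb E|\mathbf c^T\mathbf X|\le M$ on $C$.*

*(ii) If $C$ is a simplex, $\mathbf Y$ is normalized and $T$ is $(\iota,3)$-adequate, then there is an $\iota$-test set with at most $(k+1)(2^k|T|+1)$ elements.*

**Proof.** Fix $\rho$, $\mathbf X$ and $\mathbf c_0\in C$, and write $g=g_\rho$. The function $r(\mathbf c)=\rho(\mathbf c^T\mathbf X)/\|\rho\|$ is finite, concave and positively homogeneous on $\mathbb R^d$. It therefore has a linear majorant $f$ with $f(\mathbf c_0)=r(\mathbf c_0)$. From $r(\mathbf c)\le f(\mathbf c)\le-r(-\mathbf c)$ we get $|f(\mathbf c)|\le\mathbb E|\mathbf c^T\mathbf X|$. If $r\ge g$ on $T$, then $f\ge g$ on $T$, and adequacy gives $r(\mathbf c_0)\ge g(\mathbf c_0)-\iota$. This proves (i).

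For (ii), let $T'$ contain the vertices of $C$. Add every point obtained from a point of $T$ by choosing a vertex and transferring to it the barycentric weights of some, possibly empty, set of other vertices. Suppose that $f\ge g$ on $T'$ but $f(\mathbf c_0)<g(\mathbf c_0)-\iota$. Since $|g|\le1$, we have $f\ge-1$ at all vertices and $f(\mathbf v_0)\le1$ at some vertex $\mathbf v_0$.

Let $\tilde f$ be the affine function with values $\min(f,3)$ at the vertices. Then $|\tilde f|\le3$ and $\tilde f\le f$ on $C$, so adequacy gives $\mathbf c\in T$ with $\tilde f(\mathbf c)<g(\mathbf c)$. Transfer to $\mathbf v_0$ the total weight $t$ that $\mathbf c$ puts on vertices with $f>3$. The resulting point $\mathbf c'\in T'$ satisfies $|(\mathbf c-\mathbf c')^T\mathbf Y|\le2t$. Hence

$$f(\mathbf c')=\tilde f(\mathbf c')\le\tilde f(\mathbf c)-2t<g(\mathbf c)-2t\le g(\mathbf c'),$$

a contradiction. □

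Our lower bounds on test sets rest on the following converse.

**Observation 2.1** *Let $C=\Delta$, $\rho\in\mathcal R$ and $\gamma>0$. Suppose that an affine function $f$ satisfies $f(\mathbf c^*)=g_\rho(\mathbf c^*)$ and $f-g_\rho\ge\gamma\operatorname{dist}(\cdot,\mathbf c^*)$ on $\Delta$, for some metric. Then, for each $\iota'>\iota$, every $\iota$-test set has a point at distance less than $\iota'/\gamma$ from $\mathbf c^*$.*

Indeed, affine functions on $\Delta$ are restrictions of linear ones. So there is a constant vector $\mathbf X$ with $\mathbf c^T\mathbf X=\|\rho\|(f(\mathbf c)-\iota')$ on $\Delta$. If $T$ had no such point, this $\mathbf X$ would violate (3).

### 2.3 Exact representations

The next proposition restates the finiteness results of Noyan and Rudolf (2013) with explicit counts.

**Proposition 2.1** *Let $C$ be a fixed polytope and let $\mathbf Y$ have realizations $\mathbf y_1,\dots,\mathbf y_m$. There are $0$-test sets of size $O(m^{k+1})$ for $\mathcal R_{\rm CVaR}$ and of size $O(m^{2k})$ for $\mathcal R_{\rm mix}$.*

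**Proof.** Let $f$ be affine. The hyperplanes $\eta=\mathbf c^T\mathbf y_j$ divide $C\times\mathbb R$ into line-free polyhedra with $O(m^{k+1})$ vertices in total. The function $f(\mathbf c)-\alpha\eta+\mathbb E[\eta-\mathbf c^T\mathbf Y]_+$ is affine on each polyhedron and bounded below, so it attains its minimum at a vertex. By (2), the projections of the vertices to $C$ form a $(0,M)$-adequate set for every $M$.

Similarly, the hyperplanes $\mathbf c^T\mathbf y_i=\mathbf c^T\mathbf y_j$ divide $C$ into polytopes with $O(m^{2k})$ vertices. On each polytope the scalarized realizations have a fixed order, so every mixed CVaR is affine there. These vertices are $(0,M)$-adequate for $\mathcal R_{\rm mix}$ and every $M$. Lemma 2.1(i) gives both claims. □

## 3. Main theoretical results

In this section we construct test sets for CVaR whose size does not depend on the distribution of the benchmark. We then show that their size is optimal.

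By John's theorem (John, 1948), a convex body in $\mathbb R^n$ lies between an ellipsoid and its $n$-fold dilation about the center. For the upper bounds we may thus use affine coordinates $z\in\mathbb R^k$ in which $C$ lies between the balls of radii $1$ and $k$ about the origin. A normalized benchmark then scalarizes to

$$V_z=b+a\cdot z,\qquad |a|\le1,\qquad |V_z|\le1\ \text{ on }C,$$

with random $a$ and $b$. We write

$$F(z,\eta)=\mathbb E[\eta-V_z]_+,\qquad L_\alpha(z)=\alpha\,\mathrm{CVaR}_\alpha(V_z)=\max_{|\eta|\le1}\{\alpha\eta-F(z,\eta)\}.$$

Note that $L_\alpha=g_\rho$ for $\rho=\mathrm{CVaR}_\alpha$.

### 3.1 Geometric preliminaries

The first lemma is a functional form of the construction of Dudley (1974) and Bronshtein and Ivanov (1975).

**Lemma 3.1** *Let $G$ be convex and continuous on $C$, and let $K>0$ and $h\in(0,1]$. There is a set $T\subset C$ of $O(h^{-k})$ points such that*

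$$\min_{z\in T}\,(G(z)-\xi\cdot z)\le\min_{z\in C}\,(G(z)-\xi\cdot z)+h^2/4\qquad\text{whenever }|\xi|\le K.$$

*The implied constant depends only on $k$ and $K$.*

**Proof.** Take an $h$-net of the ball of radius $k+K$. For each net point $y$, put into $T$ the minimizer over $C$ of $G(z)+|z-y|^2/2$.

Let $z_0$ minimize $G(z)-\xi\cdot z$ over $C$. Choose a net point $y$ within $h$ of $z_0+\xi$, and let $z\in T$ correspond to $y$. The optimality condition for $z$ gives $G(z_0)\ge G(z)+(y-z)\cdot(z_0-z)$. Therefore

$$G(z)-G(z_0)-\xi\cdot(z-z_0)\le(y-z_0-\xi)\cdot(z-z_0)-|z-z_0|^2\le h^2/4.\qquad\square$$

The second lemma is a cap covering in the spirit of Bárány and Larman (1988). Counting caps through the volumes of their polars is an idea of Arya et al. (2012). The packing step is the usual one for slowly varying metrics (Hörmander, 1983, Section 1.4).

**Lemma 3.2** *Let $U\subset\mathbb R^D$ be a convex body of diameter at most $K$ that contains a unit ball. Let $F$ be convex and $K$-Lipschitz on $U$, and put*

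$$\varphi_p(u)=F(u)-p\cdot u-\min_{v\in U}\,(F(v)-p\cdot v).$$

*For every $\iota\in(0,1]$ there are convex bodies $S_1,\dots,S_J\subset U$ with*

$$\sum_{j=1}^J\frac1{\operatorname{vol}S_j}=O(\iota^{-D}) \tag{4}$$

*such that, whenever $|p|\le K$, we have $\varphi_p\le2\iota$ on some $S_j$. The implied constant depends only on $D$ and $K$.*

**Proof.** For $p\in\mathbb R^D$ let $u_p$ be a zero of $\varphi_p$, and let $S(p)=\{u\in U:\varphi_p(u)\le\iota\}$. Define the norm

$$N_p(w)=\frac1\iota\max_{u,v\in S(p)}w\cdot(u-v).$$

We claim that

$$N_p(p'-p)\le\tfrac12\quad\Longrightarrow\quad\varphi_{p'}\le2\iota\text{ on }S(p)\quad\text{and}\quad\tfrac12N_p\le N_{p'}\le2N_p. \tag{5}$$

Put $w=p'-p$. If $\varphi_p(u)>\iota$, then $u_p+\iota(u-u_p)/\varphi_p(u)$ lies in $S(p)$ by convexity. Hence $|w\cdot(u-u_p)|\le\varphi_p(u)/2$, and

$$\varphi_{p'}(u)\ge\varphi_{p'}(u)-\varphi_{p'}(u_p)=\varphi_p(u)-w\cdot(u-u_p)\ge\varphi_p(u)/2.$$

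It follows that $u_{p'}\in S(p)$ and that $\varphi_p\le2\iota$ on $S(p')$. For $u\in S(p)$ we then have

$$\varphi_{p'}(u)=\varphi_p(u)-\varphi_p(u_{p'})-w\cdot(u-u_{p'})\le 3\iota/2.$$

Finally, $\{\varphi_p\le2\iota\}\subset u_p+2(S(p)-u_p)$ by convexity, and likewise for $p'$. This gives the comparison of the norms and proves (5).

For $|p|\le K$ let $W_p=\{p':N_p(p'-p)\le1/10\}$. The function $\varphi_p$ is $2K$-Lipschitz, so $S(p)$ contains $u_p+\frac{\iota}{2K^2}(U-u_p)$. Thus $N_p(w)\ge|w|/K^2$, and all the sets $W_p$ lie in a ball of radius $O(1)$.

By John's theorem, $S(p)$ lies between translates of $E$ and $DE$ for a centered ellipsoid $E$. So $W_p$ contains a translate of $\frac{\iota}{20D}E^\circ$, where $E^\circ$ is the polar ellipsoid. Since $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $D$,

$$\operatorname{vol}W_p=\Omega\big(\iota^D/\operatorname{vol}S(p)\big).$$

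Choose a maximal pairwise disjoint family $W_{p_1},\dots,W_{p_J}$ and put $S_j=S(p_j)$. Summing volumes shows that the family is finite and satisfies (4).

Given $|p|\le K$, maximality provides $j$ and $p'\in W_p\cap W_{p_j}$. By (5), $N_{p_j}\le2N_{p'}\le4N_p$. Hence $N_{p_j}(p-p_j)\le\frac4{10}+\frac1{10}=\frac12$, and (5) gives $\varphi_p\le2\iota$ on $S_j$. □

### 3.2 Finite representations for bounded benchmarks

**Theorem 3.1** *Let $\mathbf Y$ be normalized, with an otherwise arbitrary distribution, and let $\iota\in(0,1]$.*

*(i) If $C$ is a polytope, there is an $\iota$-test set for $\mathcal R_{\rm CVaR}$ of size*

$$O\big(\iota^{-k(k+1)/(2k+1)}\big).$$

*The constant depends only on $k$ and the number of simplices in a triangulation of $C$.*

*(ii) For any compact convex $C$ and any $M>0$, there is a set of the same order of size for which (3) holds for all $\rho\in\mathcal R_{\rm CVaR}$ and all $\mathbf X$ with $\mathbb E|\mathbf c^T\mathbf X|\le M$ on $C$. The constant depends only on $k$ and $M$.*

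**Proof.** It suffices to construct a $(6\iota,M)$-adequate set of this size, with a constant depending only on $k$ and $M$. After rescaling $\iota$, part (ii) follows from Lemma 2.1(i). Part (i) follows by applying Lemma 2.1(ii) to each simplex of a triangulation and taking the union.

Put $h=\iota^{(k+1)/(2k+1)}$, so that $h^2\le\iota$. Let $K=2k+2+M$. Apply Lemma 3.2 to $F$ on $U=C\times[-1,1]$, with $D=k+1$. Call $S_j$ *tall* if it contains a segment of length $2h$ parallel to the $\eta$-axis, and *flat* otherwise.

The projection of a flat body $S_j$ to $C$ has $k$-dimensional volume at least $\operatorname{vol}S_j/(2h)$. We meet these projections by sampling and then repairing the sample, as in Arya et al. (2024). Draw $n=\lceil h^{-k}\rceil$ independent uniform points from $C$. A set of relative volume $\theta$ is missed with probability $(1-\theta)^n\le1/(n\theta)$. By (4), the expected number of missed projections is

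$$O\Big(h^{k+1}\sum_j\frac1{\operatorname{vol}S_j}\Big)=O\big((h/\iota)^{k+1}\big)=O(h^{-k}).$$

Fix a sample achieving this bound and add one point from each missed projection. The resulting set $T_1$ meets the projection of every flat body.

Let $T_2$ be the set given by Lemma 3.1 for $G(z)=|z|^2$. Then $T=T_1\cup T_2$ has $O(h^{-k})$ points, as required.

To prove adequacy, fix $\alpha$ and an affine $f$ with $|f|\le M$ on $C$. Its gradient $\xi$ satisfies $|\xi|\le M$. For $p=(-\xi,\alpha)$ and $\varphi=\varphi_p$ we have

$$\min_{|\eta|\le1}\varphi(z,\eta)=f(z)-L_\alpha(z)-\min_C\,(f-L_\alpha).$$

We must therefore find a point of $T\times[-1,1]$ at which $\varphi\le6\iota$. Choose $j$ with $\varphi\le2\iota$ on $S_j$. If $S_j$ is flat, $T_1$ provides such a point.

Suppose that $S_j$ is tall, and contains the points $(z_0,\eta_0\pm h)$. For real $x$ and $|t|\le h$,

$$[x+t]_+-[x]_+-t\,\mathbf 1_{\{x>0\}}\le[h-|x|]_+=[x+h]_++[x-h]_+-2[x]_+.$$

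Substitute $x=\eta_0-V_{z_0}$ and $t=-a\cdot(z-z_0)$, and take expectations. Put $w=\xi-\mathbb E(a\mathbf 1_{\{V_{z_0}<\eta_0\}})$. For $z\in C$ with $|z-z_0|\le h$ we obtain

$$\begin{aligned}\varphi(z,\eta_0)&\le w\cdot(z-z_0)+\varphi(z_0,\eta_0+h)+\varphi(z_0,\eta_0-h)-\varphi(z_0,\eta_0)\\&\le w\cdot(z-z_0)+4\iota.\end{aligned} \tag{6}$$

Since $\varphi\ge0$ and $C$ is convex, it follows that

$$w\cdot(z-z_0)\ge-4\iota\,|z-z_0|/h\qquad\text{for }z\in C\text{ with }|z-z_0|\ge h. \tag{7}$$

The vector $2z_0-\frac{h^2}{8\iota}w$ has norm at most $K$. Applying the conclusion of Lemma 3.1 to it gives $z\in T_2$ with

$$|z-z_0|^2+\frac{h^2}{8\iota}\,w\cdot(z-z_0)\le\frac{h^2}4. \tag{8}$$

If $r=|z-z_0|$ exceeded $h$, then by (7) the left side of (8) would be at least $r^2-hr/2>h^2/2$. Hence $r\le h$. Moreover, (8) gives $w\cdot(z-z_0)\le2\iota$. Now (6) yields $\varphi(z,\eta_0)\le6\iota$. □

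**Corollary 3.1** *Let $T$ be the set in Theorem 3.1(i). If $\mathbf c^T\mathbf X$ dominates $\mathbf c^T\mathbf Y$ in the second order for all $\mathbf c\in T$, then*

$$\mathbb E[\eta-\mathbf c^T\mathbf X]_+\le\mathbb E[\eta-\mathbf c^T\mathbf Y]_++\iota\qquad\text{for all }\mathbf c\in C,\ \eta\in\mathbb R.$$

**Proof.** By Proposition 2.1 of Noyan and Rudolf (2013), for any $\iota\ge0$ the displayed inequality holds for all $\eta$ exactly when the CVaR inequalities hold with tolerance $\iota/\alpha$ for all $\alpha$. Use this with tolerance zero on $T$, and with tolerance $\iota$ on $C$. □

### 3.3 Optimality of the representations

Let $C=\Delta$ and $d\ge2$. Denote by $N(\mathcal R;m,\iota)$ the supremum, over normalized benchmarks with at most $m$ realizations, of the least size of an $\iota$-test set for $\mathcal R$. The value $m=\infty$ allows every normalized benchmark. Negative powers of $0$ are read as $\infty$.

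**Lemma 3.3** *Consider $n$ equally likely scenarios with scalarized values $V_z(i)$, in any affine coordinates. Suppose that the scenarios in a nonempty set $I$ have a common value at $z^*$. Then there are $\alpha\in(0,1)$ and an affine function $f$ with $f(z^*)=L_\alpha(z^*)$ and*

$$f(z)-L_\alpha(z)\ge\frac{|V_z(i)-V_z(i')|}{2n}\qquad\text{for all }z\text{ and all }i,i'\in I.$$

**Proof.** Let $Q$ equal $1$, $\frac12$ or $0$ according to whether $V_{z^*}$ is below, at or above the common value. Put $\alpha=\mathbb EQ$ and $f(z)=\mathbb E(QV_z)$. Then $Q$ is a minimizer in (2) at $z^*$. At any $z$, replace the weights of $i\ne i'$ by $1$ for the smaller value and $0$ for the larger. This gives an element of $\mathcal Q_\alpha$ and lowers the expectation by the stated amount. □

**Theorem 3.2** *For $1\le m\le\infty$ and $0\le\iota\le1$,*

$$N(\mathcal R_{\rm CVaR};m,\iota)=\Theta\big(\min\{m^d,\ \iota^{-d(d-1)/(2d-1)}\}\big),$$

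*with constants depending only on $d$.*

**Proof.** The upper bound combines Proposition 2.1 and Theorem 3.1.

For the lower bound, identify $\Delta$ affinely with $\{z\in\mathbb R^k_+:\sum_l z_l\le3k\}$, where $k=d-1$. Take an integer $s\ge2$, and put $q=s^k$ and $\theta_l=1+s^{-l}$. Define $dq$ equally likely scenarios by letting $3kV_z$ take the values

$$\frac jq\quad(j\in[q]),\qquad\frac{z_l-i/q}{\theta_l}\quad(l\in[k],\ i\in[q]).$$

These affine functions define a normalized benchmark.

For $(j,i_1,\dots,i_k)\in[q]^d$, let $z^*$ have coordinates $z_l^*=(\theta_lj+i_l)/q\in[0,3]$. At $z^*$, scenario $j$ is tied with each scenario $(l,i_l)$. By Lemma 3.3, Observation 2.1 applies at $z^*$ with the maximum norm and $\gamma=1/(12kdq)$.

These $q^d$ points are at mutual distance at least $1/(qs)$. This is clear for two tuples with the same $j$. If $j\ne j'$, let $s^{l-1}$ be the largest power of $s$ dividing $j-j'$. Then $l\le k$, and $\theta_l(j-j')$ is at distance at least $1/s$ from the integers. So the $l$th coordinates differ by at least $1/(qs)$.

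Consequently every $\iota$-test set has at least $q^d=s^{kd}$ points, provided that $\iota/\gamma<1/(2qs)$. We may use any $s\ge2$ with

$$ds^k\le m\qquad\text{and}\qquad24kd\,s^{2k+1}\iota<1.$$

Taking $s$ as large as possible gives the claim. If no such $s$ exists, the minimum in the theorem is $O(1)$, and a test set cannot be empty. □

## 4. Linear programming formulations

On a probability space with $m$ atoms, each univariate CVaR constraint takes $O(m)$ linear inequalities. Proposition 2.1 thus gives an exact formulation of (1), for $C=\Delta$, with $O(m^{d+1})$ inequalities. Formulations that are not built from test sets might conceivably be far smaller. We show that they still need $\Omega(m^d)$ inequalities in the worst case. The notation of this section is local to it.

### 4.1 A family of nonnegative functions

Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. Put $R=4d^2$, and let $\lambda\in[0,1]^R$.

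- An integer $s$ has *type* $b\in\{0,1\}$ if the inequality $\langle\lambda_js-b/2\rangle<1/(4d)$ fails for fewer than $2d$ indices $j$.
- Put $\sigma(s)=1$ if $\langle\lambda_js\rangle<1/4$ for more than $R/2$ indices $j$, and $\sigma(s)=-1$ otherwise.

Write $y(I)=\sum_{l\in I}y_l$. For $y\in\mathbb Z^d$ define

$$G_\lambda(y)=\sum_{I\subset[d]}\sigma(y(I))+2^d\,\#\{l:y_l\text{ has no type}\}.$$

Suppose that each $y_l$ has a type $b_l$. For more than $R/2$ indices $j$, all $d$ defining inequalities hold together. Hence $\sigma(y(I))=(-1)^{b(I)}$ for every $I$. It follows that $G_\lambda(y)=2^d$ if $b=0$, and $G_\lambda(y)=0$ otherwise. If some $y_l$ has no type, the last term makes $G_\lambda(y)\ge0$. Thus $G_\lambda$ is nonnegative and $G_\lambda(0)>0$.

Call a point $x$ of a finite set $A\subset\mathbb Z^d$ *isolated in $A$* if $G_\lambda(y-x)>0$ for all $y\in A$.

**Lemma 4.1** *If $\lambda$ is uniformly distributed, the expected number of isolated points of $A$ is bounded by a constant depending only on $d$.*

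**Proof.** We show that a set $A$ of size $n\ge2$ has a point that is isolated with probability $O(n^{-2})$. An isolated point remains isolated in every subset containing it. Removing such points one at a time therefore bounds the expectation by $1+\sum_nO(n^{-2})=O(1)$.

Consider the trigonometric polynomial

$$\psi(t)=\prod_{l=1}^d\cos^{2H}(\pi t_l)-\cos^{2H}\Big(\frac{\pi}{4d}\Big).$$

Its constant coefficient, denoted by $2\beta$, is at least $(2H+1)^{-d}-\cos^{2H}(\pi/4d)$. Fix an integer $H=H(d)$ that makes this positive. All Fourier coefficients of $\psi$ are then nonnegative, and their sum is at most $1$. Also, $\psi(t)>0$ implies $\langle t_l\rangle<1/(4d)$ for every $l$.

We first pass to a well spread subset, in a step resembling the density arguments of Göös et al. (2016). Put $\tau=n^{1/d}$. Suppose that, for some frequency $\chi\in\mathbb Z^d$ of $\psi$, the form $\chi\cdot y$ is nonconstant on the current set and takes one value on more than a $1/\tau$ fraction of it. Replace the set by that fiber, and repeat as long as possible. Each step lowers the affine dimension, so there are at most $d$ steps. The final set $A_0$ therefore has at least two points.

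Fix $x\in A_0$, and a primitive integer vector $v$ parallel to a nonzero difference of points of $A_0$. At least one coordinate of $v$ is odd. For $j=1,\dots,R$ let

$$A_j=\{y\in A_{j-1}:\psi(\lambda_j(y-x)-v/2)>0\}$$

if this set has at least $\beta|A_{j-1}|$ elements. Otherwise say that step $j$ *fails*, and put $A_j=A_{j-1}$. In all cases $|A_j|\ge\beta^R|A_0|$.

Condition on $\lambda_1,\dots,\lambda_{j-1}$. Expand the average of $\psi(\lambda_j(y-x)-v/2)$ over $y\in A_{j-1}$ into frequencies. If $\chi\cdot y$ is constant on $A_0$, then $\chi\cdot(y-x)=\chi\cdot v=0$. Together these frequencies contribute at least $2\beta$.

For every other frequency, each fiber occupies at most a $1/(\beta^R\tau)$ fraction of $A_{j-1}$. By Parseval's identity, the average of $e^{2\pi i\lambda_j\chi\cdot(y-x)}$ has $L^2$-norm at most $(\beta^R\tau)^{-1/2}$ as a function of $\lambda_j$. The same bound holds for the total contribution of these frequencies.

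Since $\psi\le1$, failure requires the whole average to be below $\beta$. By Chebyshev's inequality, this has conditional probability at most $\beta^{-R-2}/\tau$. The probability of at least $2d$ failures is thus at most

$$2^R(\beta^{-R-2}/\tau)^{2d}=O(n^{-2}).$$

If fewer than $2d$ steps fail, take any $y\in A_R$. Each $y_l-x_l$ has type $v_l\bmod2$. Hence $G_\lambda(y-x)=0$, and $x$ is not isolated. □

### 4.2 A lower bound for exact formulations

**Theorem 4.1** *Let $d\ge2$, $C=\Delta$ and $\alpha\in(0,1)$. For all sufficiently large $m$ there are a probability space with $m$ atoms and a benchmark $\mathbf Y$ on it with the following property. Every polyhedron that projects onto the set $\mathcal F\subset\mathbb R^{m\times d}$ of outcomes satisfying (1) needs $\Omega(m^d)$ inequalities. The constant depends only on $d$.*

**Proof.** Let $q$ be a positive integer. Identify $\Delta$ affinely with a simplex containing $[-q,q]^{d-1}$. On pairs $(z,\eta)$ use the coordinates

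$$u_1=z_1+\frac\eta{5q},\qquad u_l=z_l+\eta\quad(1<l<d),\qquad u_d=\eta.$$

Each grid point $u\in[q]^d$ lies over a weight $\mathbf c_u\in\Delta$.

An affine function $\ell(u)$ that is strictly increasing in $\eta$ for fixed $z$ defines a scenario: its scalarized value is the root in $\eta$ of $\ell=0$. That value is below $\eta$ exactly when $\ell(u)>0$. Put $\theta=\min(\alpha,1-\alpha)$ and $\delta=\theta/(2q+2)$. We use the following scenarios.

- *Heavy scenarios*, each of probability $\delta$, are given by $u_1-j$ for $j\in[q+1]$, and by $j+\frac12-u_1+\frac{2u_d}{5q}$ for $j\in[q]$.
- *Light scenarios*, sharing a total probability $\delta$ equally, are given by $u(I)-j-\frac12$ for $\emptyset\ne I\subset[d]$ and $j\in[dq-1]$, and by $u_l-j\pm\frac1{4d}$ for $l\in[d]$ and $j\in[q]$.
- Two further scenarios are given by $u_d$ and $u_d-q-1$, with probabilities $\alpha-\theta/2$ and $1-\alpha-\theta/2$.

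There are $O(q)$ scenarios. We take $q=\Theta(m)$ and split the last scenario to obtain exactly $m$ atoms.

At a grid point, exactly $q$ heavy scenarios are below $\eta$, and one is tied with it. The total probability strictly below $\eta$ lies in $[\alpha-\delta,\alpha]$, so $\eta$ is an $\alpha$-quantile. Let $Q_u$ be a minimizer in (2) for $\mathbf c_u^T\mathbf Y$. The inequality

$$\mathbb E(Q_u\mathbf c_u^T\mathbf X)\ge\alpha\,\mathrm{CVaR}_\alpha(\mathbf c_u^T\mathbf Y) \tag{9}$$

is linear in $\mathbf X$, valid on $\mathcal F$, and tight at $\mathbf Y$.

Fix $x\in[q]^d$ and $\lambda$. We construct a point of $\mathcal F$ at which the slack of (9) is proportional to $G_\lambda(u-x)$. Define two kinds of step functions.

- Let $s_I(t)=\sigma(j-x(I))$, where $j$ is the element of $[dq]$ nearest to $t$.
- Let $r_l(t)=0$ if $|t-j|<1/(4d)$ for some $j\in[q]$ such that $j-x_l$ has a type. Otherwise let $r_l(t)=2^d$.

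The function

$$\Phi(u)=1+\sum_{I\ne\emptyset}s_I(u(I))+\sum_{l=1}^dr_l(u_l)$$

equals $G_\lambda(u-x)$ on the grid. It is nonnegative on $\mathbb R^d$, even if at a jump each summand takes any value between its one-sided limits. Indeed, if some $u_l$ lies outside the closure of $\{r_l=0\}$, then $r_l=2^d$ outweighs the negative terms. Otherwise $u$ is within $1/(4d)$, in each coordinate, of a grid point $u'$ for which all $u'_l-x_l$ have types. In that case $\Phi(u)\ge G_\lambda(u'-x)\ge0$.

Each jump of a summand corresponds to its own light scenario. Define a random variable $Z$ on that scenario as the signed jump divided by the probability of the scenario, and put $Z=0$ elsewhere. Then add to $Z$ the constant

$$\frac1\alpha\Big(1+\sum_Is_I(-\infty)+\sum_lr_l(-\infty)\Big).$$

Let $Q$ be a minimizer in (2) for $\mathbf c^T\mathbf Y$, for some $\mathbf c\in\Delta$. It equals $1$ below an $\alpha$-quantile and $0$ above it. So $\mathbb E(QZ)$ is one of the values of $\Phi$ just considered, and is nonnegative. In particular, $\mathbb E(Q_uZ)=G_\lambda(u-x)$ for grid points $u$.

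Put $\mathbf X=\mathbf Y+\varepsilon Z\mathbf 1$, so that $\mathbf c^T\mathbf X=\mathbf c^T\mathbf Y+\varepsilon Z$ on $\Delta$. To see that $\mathbf X\in\mathcal F$ for small $\varepsilon>0$, consider the finitely many vertices $Q$ of $\mathcal Q_\alpha$. If $Q$ is a minimizer for some $\mathbf c$, then $\mathbb E(QZ)\ge0$. Otherwise $\mathbb E(Q\mathbf c^T\mathbf Y)-\alpha\,\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf Y)$ has a positive minimum on $\Delta$. In both cases $\mathbb E(Q\mathbf c^T\mathbf X)\ge\alpha\,\mathrm{CVaR}_\alpha(\mathbf c^T\mathbf Y)$ on $\Delta$ for small $\varepsilon$. The slack of (9) at $\mathbf X$ is $\varepsilon G_\lambda(u-x)$.

We finish with the covering argument of Yannakakis (1991). Suppose that $\mathcal F$ is the projection of a polyhedron given by $n$ inequalities and any number of equations. By Farkas' lemma, on this polyhedron the slack of each inequality (9) is a nonnegative combination of the $n$ slacks and the constant $1$. Fix these combinations. Let $A_i$ be the set of grid points whose combination uses the $i$th of these $n+1$ functions.

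Given $x$ and $\lambda$, lift the corresponding $\mathbf X$ to the polyhedron. Since $G_\lambda(0)>0$, there is an $i$ with $x\in A_i$ such that the $i$th function is positive at the lift. Then $G_\lambda(u-x)>0$ for all $u\in A_i$, so $x$ is isolated in $A_i$.

For every $\lambda$, the sets $A_i$ therefore have at least $q^d$ isolated points in total. These sets do not depend on $\lambda$. Taking expectations, Lemma 4.1 gives $q^d=O(n+1)$. □

## 5. Coherent risk measures

We return to test sets, and to the notation of Section 3.

### 5.1 Mixed CVaR measures

A test set for all confidence levels need not serve their mixtures, since different levels may rely on different test points. We instead control all levels at the same point, using the single function $\int_0^1L_\alpha\,d\alpha$.

**Theorem 5.1** *Both parts of Theorem 3.1 hold for $\mathcal R_{\rm mix}$, with size $O(\iota^{-2k/3})$. Moreover, for $1\le m\le\infty$ and $0\le\iota\le1$,*

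$$N(\mathcal R_{\rm mix};m,\iota)=\Theta\big(\min\{m^{2(d-1)},\ \iota^{-2(d-1)/3}\}\big),$$

*with constants depending only on $d$.*

**Proof.** For $\iota>0$, put $h=(\iota/3)^{2/3}$ and $K=2k+2+M$. Let $T$ be given by Lemma 3.1 for the convex function

$$G(z)=|z|^2-\int_0^1L_\alpha(z)\,d\alpha.$$

We show that $T$ is $(\iota,M)$-adequate. The upper bounds then follow from Lemma 2.1 and Proposition 2.1, as before.

For a mixture $\rho$ with mixing measure $\mu$ we have $g_\rho=\int L_\alpha\,\nu(d\alpha)$, where $\nu(d\alpha)=\mu(d\alpha)/(\alpha\|\rho\|)$ is a probability measure. Let $f$ be affine with $|f|\le M$ on $C$, and let $z_0$ minimize $f-g_\rho$.

Let $Q_\alpha$ be the minimizer in (2) for $V_{z_0}$ that is constant on $\{V_{z_0}=\mathrm{VaR}_\alpha(V_{z_0})\}$. Then $Q_\alpha$ is nondecreasing in $\alpha$. For $z\in C$ put $r=|z-z_0|$ and $B_\alpha(z)=\mathbb E(Q_\alpha V_z)-L_\alpha(z)\ge0$. By (2),

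$$B_\alpha(z)=\mathbb E\big(Q_\alpha(V_z-V_{z_0})\big)-\int_0^\alpha\big(\mathrm{VaR}_\gamma(V_z)-\mathrm{VaR}_\gamma(V_{z_0})\big)\,d\gamma.$$

Since $|V_z-V_{z_0}|\le r$, both terms are $r$-Lipschitz in $\alpha$. Thus $\alpha\mapsto B_\alpha(z)$ is $2r$-Lipschitz, and it vanishes at $0$ and $1$. For $r>0$ its graph lies above a triangle of height $B_\alpha(z)$ and base $B_\alpha(z)/r$. Hence

$$B_\alpha(z)^2\le2r\int_0^1B_\gamma(z)\,d\gamma.$$

Put $\Psi(z)=r^2+\int_0^1B_\gamma(z)\,d\gamma$. Distinguishing the cases $\Psi\le h^2$ and $\Psi>h^2$, we obtain

$$B_\alpha(z)\le\sqrt2\,\Psi(z)^{3/4}\le2h^{3/2}+2h^{-1/2}\Psi(z)\qquad\text{for every }\alpha.$$

Let $w=\nabla f-\int\mathbb E(Q_\alpha a)\,\nu(d\alpha)$, so that $|w|\le M+1$. Then

$$\begin{aligned}(f-g_\rho)(z)-(f-g_\rho)(z_0)&=w\cdot(z-z_0)+\int B_\alpha(z)\,\nu(d\alpha)\\&\le2h^{3/2}+2h^{-1/2}\Big[\Psi(z)+\tfrac{\sqrt h}2\,w\cdot(z-z_0)\Big].\end{aligned}$$

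The bracket vanishes at $z_0$. It differs from $G$ by an affine function whose gradient has norm at most $K$. By Lemma 3.1 it is at most $h^2/4$ at some $z\in T$. There the right side is at most $3h^{3/2}=\iota$, which proves adequacy.

For the lower bound, identify $\Delta$ with $\{z\in\mathbb R_+^k:\sum_lz_l\le k\}$. Take $dq$ equally likely scenarios in which $kV_z$ has the values

$$\frac j{q^2}\quad(j\in[q]),\qquad z_l-\frac{i-1}q\quad(l\in[k],\ i\in[q]).$$

Let $z^*$ be any of the $q^{2k}$ points of $\{1/q^2,2/q^2,\dots,1\}^k$. For each $l$, some scenario $(l,i)$ is tied at $z^*$ with some scenario $j$. Lemma 3.3 gives a level $\alpha_l$ and an affine $f_l$ with

$$f_l(z)-L_{\alpha_l}(z)\ge\frac{|z_l-z_l^*|}{2kdq},$$

with equality at $z^*$. The mixture $\rho$ giving weight proportional to $\alpha_l$ to $\mathrm{CVaR}_{\alpha_l}$ has $g_\rho=\frac1k\sum_lL_{\alpha_l}$. So Observation 2.1 applies to $f=\frac1k\sum_lf_l$, with the maximum norm and $\gamma=1/(2k^2dq)$.

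The points $z^*$ are $q^{-2}$-separated. Hence $q^{2k}$ test points are needed whenever $dq\le m$ and $4k^2dq^3\iota<1$. Taking $q$ as large as possible completes the proof. If no $q\ge1$ is admissible, the claimed bound is $O(1)$. □

### 5.2 General law invariant coherent measures

For the largest class, a grid is already optimal.

**Theorem 5.2** *For $m\ge d+1$ and $\iota\in(0,1]$ we have $N(\mathcal R_{\rm coh};m,\iota)=\Theta(\iota^{-(d-1)})$, with constants depending only on $d$. There is a benchmark with $d+1$ equally likely realizations for which every $0$-test set for $\mathcal R_{\rm coh}$ is dense in $\Delta$.*

**Proof.** In the coordinates of Section 3, every $g_\rho$ is $1$-Lipschitz. An $(\iota/4)$-net of $C$ is therefore $(\iota,3)$-adequate, and Lemma 2.1(ii) gives the upper bound.

Let $\mathbf Y$ be uniform on $\mathbf y_0=0$ and $\mathbf y_j=\mathbf e_1+\dots+\mathbf e_j$, $j\in[d]$. For every $\mathbf c\in\Delta$, the numbers $\mathbf c^T\mathbf y_j$ are nondecreasing in $j$.

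Take $w_0>\dots>w_d>w_{d+1}=0$ with sum $1$. Mix the measures $\mathrm{CVaR}_{(j+1)/(d+1)}$, $j=0,\dots,d$, with weights $(j+1)(w_j-w_{j+1})$. The mixture has Lipschitz constant at most $d+1$. Its value at $\mathbf c^T\mathbf Y$ is

$$\sum_{j=0}^dw_j\mathbf c^T\mathbf y_j=\tau^T\mathbf c,\qquad\text{where }\tau_l=w_l+\dots+w_d.$$

The vectors $\tau$ obtained in this way form an open subset of $\mathbb R^d$. It contains a cube $\tau_0+[-\kappa,\kappa]^d$ with $\kappa=\kappa(d)>0$.

Given $\mathbf c^*\in\Delta$, let $\rho$ be the minimum of the $2d$ mixtures corresponding to $\tau_0\pm\kappa(\mathbf e_l-c_l^*\mathbf 1)$, $l\in[d]$. Then $\rho\in\mathcal R_{\rm coh}$ and $\|\rho\|\le d+1$, and

$$\rho(\mathbf c^T\mathbf Y)=\tau_0^T\mathbf c-\kappa\|\mathbf c-\mathbf c^*\|_\infty\qquad\text{on }\Delta.$$

By Observation 2.1, for every $\iota'>\iota$ an $\iota$-test set comes within $(d+1)\iota'/\kappa$ of every point of $\Delta$. Both remaining claims follow. □

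**Remark 5.1** Corollary 5.1 in the preprint of Noyan and Rudolf asserts that one finite set serves all functionally coherent measures exactly. Theorem 5.2 shows that this cannot hold as stated. The Kusuoka representation used there is written with a supremum, whereas superadditive measures require an infimum. Their Theorems 3.2 and 5.2 are not affected.

## 6. Conclusion and future research

With a tolerance $\iota$, the finite representation of a multivariate CVaR constraint extends to all bounded benchmarks, and its size no longer depends on the number of scenarios. For weights in the unit simplex the optimal exponent of $1/\iota$ is $d(d-1)/(2d-1)$. It rises to $2(d-1)/3$ for mixed CVaR measures and to $d-1$ for law invariant coherent measures.

Several questions remain open. We have not optimized the dependence of the constants on $d$, or bounded the time needed to construct the test sets. The optimal rates for unbounded benchmarks under moment conditions are not determined here. Finally, the worst-case size of an exact linear formulation lies between $\Omega(m^d)$ and $O(m^{d+1})$, and our lower bound uses unequal probabilities.

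## References

Arya, S., da Fonseca, G. D., and Mount, D. M. (2012). Polytope approximation and the Mahler volume. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, pages 29–42.

Arya, S., da Fonseca, G. D., and Mount, D. M. (2024). Economical convex coverings and applications. *SIAM Journal on Computing*, 53(4).

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291.

Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853.

Dentcheva, D. and Ruszczyński, A. (2009). Optimization with multivariate stochastic dominance constraints. *Mathematical Programming*, 117:111–127.

Dentcheva, D. and Wolfhagen, E. (2015). Optimization with multivariate stochastic dominance constraints. *SIAM Journal on Optimization*, 25(1):564–588.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

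Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5):1835–1869.

Homem-de-Mello, T. and Mehrotra, S. (2009). A cutting-surface method for uncertain linear programs with polyhedral stochastic dominance constraints. *SIAM Journal on Optimization*, 20(3):1250–1273.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin.

Hu, J., Homem-de-Mello, T., and Mehrotra, S. (2012). Sample average approximation of stochastic dominance constrained programs. *Mathematical Programming*, 133:171–201.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, New York.

Koshevoy, G. and Mosler, K. (1998). Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 4(3):377–399.

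Küçükyavuz, S. and Noyan, N. (2016). Cut generation for optimization problems with multivariate risk constraints. *Mathematical Programming*, 159:165–199.

Liu, X., Küçükyavuz, S., and Noyan, N. (2017). Robust multicriteria risk-averse stochastic programming models. *Annals of Operations Research*, 259:259–294.

Mosler, K. and Bazovkin, P. (2014). Stochastic linear programming with a distortion risk constraint. *OR Spectrum*, 36:949–969.

Noyan, N., Meraklı, M., and Küçükyavuz, S. (2017). Two-stage stochastic programming under multivariate risk constraints with an application to humanitarian relief network design. arXiv:1701.06096.

Noyan, N. and Rudolf, G. (2013). Optimization with multivariate conditional value-at-risk constraints. *Operations Research*, 61(4):990–1013. Preprint: Optimization Online, 2012/04/3444.

Noyan, N. and Rudolf, G. (2018). Optimization with stochastic preferences based on a general class of scalarization functions. *Operations Research*, 66(2):463–486.

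Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26(7):1443–1471.

*The sharp exponent in the second selection lemma* (2026). Preprint, arXiv:2612.38618.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466.
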